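# RELAXATION AND OPTIMALITY CONDITIONS FOR TRILEVEL DYNAMIC OPTIMIZATION PROBLEMS WITH BANG-BANG FOLLOWERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trilevel dynamic problems in which two followers respond in turn. Each solves a convex linear-quadratic problem whose control lies in a box and enters linearly, while the leader's problem may be nonlinear. We assume that the leader's control is unconstrained, has a quadratically coercive cost, and acts independently on the followers' switching functions, with arbitrary relative degrees. We also impose a condition at the final time. For this class we determine all limits of admissible processes bounded in $L^2$: they are the Young measures generated at almost every time by closed loops of the switching functions. This yields the existence of relaxed solutions and a normal maximum principle valid on singular and chattering arcs. When the leader's dynamics are control-affine, it also yields a necessary and sufficient condition for weak lower semicontinuity. Finally, we identify the limit of value function penalization and show that it can lie strictly below the optimal value.

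*Key Words and Phrases:* trilevel dynamic optimization, Young measures, maximum principle, singular arcs, value function, penalization.

## 1. Introduction

We study the trilevel dynamic optimization problem $(TDOP)$ of Shao (1999) with followers of bang-bang type. The leader A announces $u\in L^2([0,1],R^n)$. Player B answers with an element of the solution set $\mathcal V[u]$ of

$$\begin{array}{lll}P_B[u]:&\text{Minimize}&J_B=\int_0^1\{\tfrac12y\cdot Q_1y+y\cdot\ell_1(u)+c_1\cdot v\}dt+\gamma_1\cdot y(1)\\&\text{subject to}&\dot y=A_1y+B_1v+k_1(u),\quad y(0)=y_0,\quad v(t)\in[-1,1]^{m_1}.\end{array}$$

Knowing both controls, player C takes an element of the solution set $\mathcal W[u,v]$ of

$$\begin{array}{lll}P_C[u,v]:&\text{Minimize}&J_C=\int_0^1\{\tfrac12z\cdot Q_2z+z\cdot\ell_2(u,v)+c_2\cdot w\}dt+\gamma_2\cdot z(1)\\&\text{subject to}&\dot z=A_2z+B_2w+k_2(u,v),\quad z(0)=z_0,\quad w(t)\in[-1,1]^{m_2}.\end{array}$$

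The leader optimizes over all the resulting triples:

$$\begin{array}{lll}P_A:&\text{Minimize}&J=\int_0^1F(x,u,v,w)dt+f(x(1))\\&\text{subject to}&\dot x=\phi(x,u,v,w),\quad x(0)=x_0,\quad v\in\mathcal V[u],\quad w\in\mathcal W[u,v].\end{array}$$

Here the $Q_i$ are symmetric and positive semidefinite, and the maps $k_i,\ell_i$ are affine. Time and copies of $y,z$ may be included in $x$. In Shao's economic interpretation, $\ell_1$ and $\ell_2$ would be taxes on the stocks held by consumers and firms.

Let $V_1(u)$ and $V_2(u,v)$ be the followers' optimal values, and put
$$G=(J_B-V_1(u))+(J_C-V_2(u,v))\ge0.$$
A triple is admissible exactly when $G=0$. Ye (1995, 1997) used such reformulations for two levels, and Shao (1999) for three. Shao's necessary conditions allow the cost multiplier to vanish, and value function constraints are known to violate the usual qualifications that prevent this (Ye and Zhu (1995)). The customary remedy is to penalize or loosen the constraint. See Ye (1997) and Khalil and Pereira (2021) for maximum principles under calmness assumptions, and Mefo Kue, Mehlitz and Raasch (2026) for a recent penalty method. Guo and Ye (2016) treat complementarity constraints under constraint qualifications. The existence theory in Mehlitz and Wachsmuth (2020) assumes weakly lower semicontinuous costs.

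Loosening $G=0$ loses information. If a follower's control $a$ is the sign of a switching function $\sigma$, then $a\dot\sigma=\frac d{dt}|\sigma|$. Hence $a$ and $\dot\sigma$ remain uncorrelated when $\sigma$ oscillates with small amplitude. An almost optimal follower is subject to no such restriction. With two followers there are further restrictions, which involve both at once.

Our purpose is to find all these restrictions and to derive optimality conditions from them. We work under hypotheses (H1)–(H3) of Section 4. They require independent action of $u$ on the switching functions, a condition at the final time, and smooth data with a quadratically coercive cost. Under these hypotheses we prove the following.

1. The limits of admissible processes bounded in $L^2$ are described exactly by *loop measures*, and the resulting relaxed problem attains the infimum of $(TDOP)$ (Theorem 4.1).
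2. Every minimizer, ordinary or relaxed, satisfies a maximum principle with cost multiplier one. No calmness is assumed, and singular arcs and infinitely many switchings are allowed. For scalar followers of relative degree one, the maximum condition involves finitely many multipliers at each time (Corollary 4.2).
3. For control-affine $\phi$, weak lower semicontinuity is equivalent to Jensen's inequality for loop measures (Theorem 4.3).
4. Penalization of $G$ converges to the value of a different problem (Theorem 4.4), which can be strictly smaller (Example 5.1).

Our class of followers is narrower than Shao's. We prove sufficiency only in a convex case of relative degree one, and only among processes with a given sign pattern.

Related questions arise in control with discontinuous data. Bressan and Hong (2007) treat stratified domains. Barles, Briani and Chasseigne (2013) and Imbert and Monneau (2017) treat an interface or a junction under first order controllability, where different sliding rules give different values. For discontinuous first order Lagrangians, see De Giorgi, Buttazzo and Dal Maso (1983) and the relaxation theorem of Amar, Bellettini and Venturini (1998). Our case of one switching function of degree one is close to these works. We know of no earlier description of the limits for several switching functions of arbitrary degrees.

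The form of our results follows Morrey (1952) and Kinderlehrer and Pedregal (1994). We borrow truncation from Acerbi and Fusco (1984), closed measures and action potentials from the theory of Mañé (1996), and time variations for discontinuous problems from Dal Maso and Frankowska (2003).

## 2. Sign Constrained Optimal Control Problem

Put $\operatorname{Sign}\alpha=\{\operatorname{sgn}\alpha\}$ for $\alpha\ne0$ and $\operatorname{Sign}0=[-1,1]$. Both Sign and sgn act componentwise on vectors. In Section 4 we reduce $(TDOP)$ to

$$\begin{array}{lll}(SP):&\text{Minimize}&J=\int_0^1F(X,\omega,a)dt+f(X(1))\\&\text{subject to}&\dot x=\phi(X,\omega,a),\quad \dot Y=\mathsf AY+\mathsf B\omega+\mathsf Ca+\mathsf b\\&&X(0)\in\mathcal X_0,\quad TY(1)=\bar p\\&&a(t)\in\operatorname{Sign}\sigma(t)\ \text{ a.e.},\quad\sigma:=SY-c\in R^m.\end{array}$$

Here $X=(x,Y)$, the set $\mathcal X_0$ is an affine subspace, and the control $(\omega,a)$ is square integrable with values in $Z=R^n\times[-1,1]^m$, $n\ge m$. We write the state equation as $\dot X=\Phi(X,\omega,a)$. A process satisfying all the constraints is *admissible*. The letter $K$ denotes constants. We assume the following.

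(A1): For each row $S_i$ there is $r_i\ge1$ such that $S_i\mathsf A^j\mathsf B=0$ and $S_i\mathsf A^j\mathsf C=0$ for $j<r_i-1$, and
$$S_i\mathsf A^{r_i-1}(\mathsf AY+\mathsf B\omega+\mathsf Ca+\mathsf b)\equiv\omega_i.$$

Thus $\sigma_i^{(r_i)}=\omega_i$, and the *jet* $(\sigma_i,\dots,\sigma_i^{(r_i-1)})$ is an affine function of $Y$.

(A2): We have $\ker T\subset\ker S$, so that $\sigma(1)$ is prescribed. In addition, either

- (a) no component of $\sigma(1)$ is zero and $T[\mathsf B,\mathsf{AB},\mathsf A^2\mathsf B,\dots]$ has full row rank, or
- (b) $\ker T=\ker S$.

(A3): The functions $\phi,F,f$ and their first derivatives in $(X,\omega)$ are continuous, and $|\phi|\le K(1+|X|+|\omega|)$. For $X$ in any bounded set,
$$|\phi_\omega|\le K,\qquad|\phi_X|+|F_\omega|\le K(1+|\omega|),\qquad|F|+|F_X|\le K(1+|\omega|^2).$$

### 2.1. Relaxation

Let $\mathcal P_2$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. Write $\langle g,\mu\rangle=\int g\,d\mu$. Convergence in $\mathcal P_2$ means narrow convergence together with convergence of second moments. Equivalently, $\langle g,\cdot\rangle$ converges for every continuous $g$ of quadratic growth (Villani (2009), Chapter 6). The *law* of a function on an interval is the image of normalized Lebesgue measure.

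A *pattern* is a vector $s\in\{-1,0,1\}^m$, and its zero set is $I=\{i:s_i=0\}$. An *$s$-loop* is a pair $(\omega,a)\in L^2([0,1],Z)$ such that $a_j\equiv s_j$ for $j\notin I$ and, for $i\in I$,
$$\omega_i=\xi_i^{(r_i)},\qquad a_i\in\operatorname{Sign}\xi_i\ \text{ a.e.},\qquad\text{for some }\xi_i\in H_0^{r_i}(0,1).$$
Here $H_0^{r_i}$ consists of the $H^{r_i}$ functions whose jets vanish at both ends. The set $\mathcal L_s$ of *loop measures* is the closure in $\mathcal P_2(Z)$ of the laws of $s$-loops.

A *generalized process* $(X,\nu)$ consists of a measurable family $\nu_t\in\mathcal P_2(Z)$ with integrable second moment and a solution of $\dot X=\langle\Phi(X,\cdot),\nu_t\rangle$ satisfying the boundary conditions. Its cost is $\int_0^1\langle F(X,\cdot),\nu_t\rangle dt+f(X(1))$. We call it a *relaxed process* if
$$\nu_t\in\mathcal L_{\operatorname{sgn}\sigma(t)}\quad\text{a.e.}$$
The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence $\omega_i=0$ a.e. on $\{\sigma_i=0\}$, and admissible processes are relaxed processes consisting of Dirac masses.

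We say that processes $(X^k,\omega^k,a^k)$ *converge* to $(X,\nu)$ if $X^k\to X$ uniformly and $dt\otimes\delta_{(\omega^k(t),a^k(t))}\to dt\otimes\nu_t$ narrowly.

**THEOREM 2.1.** *Assume (A1)–(A3).*

*(i) Every sequence of admissible processes with $X^k(0)$ bounded and $\omega^k$ bounded in $L^2$ has a subsequence converging to a relaxed process. If $F$ is bounded below, the cost of the limit is at most the lower limit of the costs along that subsequence.*

*(ii) Every relaxed process is the limit of such a sequence, which can be chosen so that the costs converge to its cost.*

### 2.2. Necessary conditions

A relaxed process is a *local minimizer* if it minimizes the cost among relaxed processes with uniformly close states. By Theorem 2.1(ii), this includes every admissible process that is minimal among admissible processes with uniformly close states.

Given a state $X$ and multipliers $\lambda,q$, put
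$$H_0(t,\omega,a)=\lambda(t)\cdot\Phi(X(t),\omega,a)-F(X(t),\omega,a),\qquad H=H_0+\sum_{i=1}^mq_i(t)\omega_i.$$

**THEOREM 2.2.** *Assume (A1)–(A3), and let $(X,\nu)$ be a local minimizer. There exist an absolutely continuous $\lambda$, a function $q\in L^2([0,1],R^m)$ and a vector $\kappa$ such that, for a.e. $t$,*
$$-\dot\lambda=\langle\Phi_X^{\top}\lambda-F_X,\nu_t\rangle,\quad\langle\nabla_\omega H,\nu_t\rangle=0,\quad-\lambda(1)=\nabla f(X(1))+(0,T^\top\kappa),\tag{2.1}$$
$$\langle H,\nu_t\rangle=\max\{\langle H,\mu\rangle:\mu\in\mathcal L_{\operatorname{sgn}\sigma(t)}\}.\tag{2.2}$$
*Moreover,*
$$\sum_{i=1}^m\int_0^1q_i(\theta_i\sigma_i)^{(r_i)}dt=\lambda(0)\cdot X'\tag{2.3}$$
*whenever the $\theta_i\in C^\infty[0,1]$ vanish near $1$, the vector $X'=(x',Y')$ is parallel to $\mathcal X_0$, and $S_i\mathsf A^jY'=(\theta_i\sigma_i)^{(j)}(0)$ for all $i$ and $j<r_i$. For all $\theta_0\in C_c^\infty(0,1)$,*
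$$\int_0^1\Big\{\dot\theta_0\langle H_0,\nu_t\rangle+\sum_{i=1}^m\sum_{l=1}^{r_i}\binom{r_i}{l}\theta_0^{(l)}q_i\sigma_i^{(r_i+1-l)}\Big\}dt=0.\tag{2.4}$$
*In case (a) of (A2), $q=0$ near $1$. In case (b), $\kappa=0$.*

Theorems 2.1 and 2.2 are proved in Section 5.

**REMARK.** Taking $X'=0$ in (2.3) shows that $q_i$ is a polynomial of degree less than $r_i$ on each interval where $\sigma_i\ne0$. If all $r_i=1$, then $q_i$ is constant between zeros of $\sigma_i$, and (2.4) says that $\langle H,\nu_t\rangle$ is constant.

### 2.3. Sufficiency for a given sign pattern

**THEOREM 2.3.** *Assume (A1)–(A3) with all $r_i=1$. Let $\phi=\phi_1(X)+\phi_2(\omega,a)$ and $F=F_1(X)+F_2(\omega,a)$, where $\phi_1$ is affine and $F_1,f$ are convex. A relaxed process $(X,\nu)$ satisfying (2.1)–(2.3) minimizes the cost among all relaxed processes $(\hat X,\hat\nu)$ with $\operatorname{sgn}\hat\sigma\equiv\operatorname{sgn}\sigma$.*

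PROOF. Put $\psi=\hat\sigma-\sigma$ and $X'=\hat X(0)-X(0)$. Convexity, (2.1) and integration of $\frac d{dt}\{\lambda\cdot(\hat X-X)\}$ give
$$\hat J-J\ge\int_0^1\langle H,\nu_t-\hat\nu_t\rangle dt+\sum_i\int_0^1q_i\dot\psi_i\,dt-\lambda(0)\cdot X'.$$
The first term is nonnegative by (2.2). Choose smooth $\theta_i$, vanishing near $1$, with $\theta_i(0)\sigma_i(0)=\psi_i(0)$. By (2.3), the other terms add up to $\sum_i\int q_i\dot\chi_i\,dt$, where $\chi_i=\psi_i-\theta_i\sigma_i$. The function $\chi_i$ vanishes at $0$, at $1$ and on $\{\sigma_i=0\}$. Since $q_i$ is constant on each remaining interval, these integrals are zero. □

## 3. Loop Measures

We repeatedly rescale time by $\xi_i(t)\mapsto h^{r_i}\xi_i(t/h)$. This preserves the sign constraint and the law of $(\omega,a)$.

**LEMMA 3.1.** *The set $\mathcal L_s$ is convex and invariant under translations of $\omega_j$ for $j\in\{1,\dots,n\}\setminus I$. Its elements are carried by $R^n\times\operatorname{Sign}s$ and satisfy $\langle\omega_i,\mu\rangle=0$ for $i\in I$. It contains every $\mu\in\mathcal P_2$ carried by $\{\omega_I=0,\ a\in\operatorname{Sign}s\}$.*

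PROOF. Concatenating rescaled loops gives convexity. The next three properties hold for loops and pass to the closure. The last follows from convexity and closedness, since the points of the indicated set are constant loops. □

**LEMMA 3.2.** *Let $(\omega^k,a^k)$ be bounded in $L^2$ and satisfy the definition of an $s$-loop, except that the end jets of $\xi_i^k$ only tend to zero. If their laws converge narrowly to $\mu$, then $\mu\in\mathcal L_s$.*

PROOF. Choose $h_k\to0$ so slowly that the end jets of $\xi_i^k$ are bounded by $h_k^{r_i}$. Extend $\xi_i^k$ to $[-h_k,1+h_k]$ by Hermite polynomials with zero jets at the new ends. Their $r_i$-th derivatives are uniformly bounded. On the added intervals take $a_i=\operatorname{sgn}\xi_i^k$ for $i\in I$, and $a_j=s_j$, $\omega_j=0$ for the other indices. After rescaling, we may therefore assume that the $(\omega^k,a^k)$ are loops.

It remains to remove concentrations of $|\omega^k|^2$. Note that $\mu\in\mathcal P_2$ by lower semicontinuity. Fix $R>\sup_k\|\omega^k\|_{L^1}$. Let $O_k$ be the union of the maximal dyadic intervals $D$ on which the mean of $|\omega^k|$ exceeds $R$. Each of these means is at most $2R$, we have $|\omega^k|\le R$ a.e. outside $O_k$, and
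$$R|O_k|\le2\int_{\{|\omega^k|\ge R/2\}}|\omega^k|dt.$$

On each $D$, replace $\omega_i^k$, $i\in I$, by its $L^2(D)$ projection onto the polynomials of degree less than $r_i$. Replace the other components of $\omega^k$ there by zero. The new control is bounded by $KR$. Since the first $r_i$ moments on $D$ are preserved, $\xi_i^k$ changes by an element of $H_0^{r_i}(D)$. Thus it is unchanged outside $O_k$ and remains in $H_0^{r_i}(0,1)$. Redefining $a_i^k$ on $O_k$ as the sign of the new function gives a loop.

The new laws are carried by a fixed compact set, so a subsequence converges in $\mathcal P_2$ to some $\mu_R\in\mathcal L_s$. By uniform integrability of $|\omega^k|$,
$$\limsup_kR^2|O_k|\le4\int_{\{|\omega|\ge R/2\}}|\omega|^2d\mu=:\epsilon_R,$$
and $\epsilon_R\to0$ as $R\to\infty$. Hence $\mu_R\to\mu$ narrowly. Outside $O_k$ we have $|\omega^k|^2=\min(|\omega^k|^2,R^2)$, so
$$\langle|\omega|^2,\mu_R\rangle\le\langle|\omega|^2,\mu\rangle+K^2\epsilon_R.$$
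Therefore $\mu_R\to\mu$ in $\mathcal P_2$. □

Now let $\sigma_i\in H^{r_i}(0,1)$, and let $\nu_t$ be a measurable family with integrable second moment and barycenter $(\bar\omega(t),\bar a(t))$. Let $E_s$ be the set of times at which $\operatorname{sgn}\sigma=s$ and the jets of $\sigma_i$, $i\in I$, vanish. These sets cover almost all of $[0,1]$.

Call $t\in E_s$ *regular* if it is a density point of $E_s$ and, as $h\downarrow0$,
$$\frac1h\int_t^{t+h}\nu_\tau d\tau\to\nu_t\ \text{ in }\mathcal P_2,\qquad\Big(\frac1h\int_t^{t+h}|\bar\omega(\tau)-\bar\omega(t)|^2d\tau\Big)^{1/2}\to0.\tag{3.1}$$
Lebesgue's theorem, applied to countably many test functions, shows that almost every time is regular. A regular $t\in E_s$ is the left end of arbitrarily short intervals whose right end lies in $E_s$ and on which $\operatorname{sgn}\sigma_j=s_j$ for $j\notin I$. We call these *regular intervals*.

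**LEMMA 3.3.** *Suppose that $\bar\omega_i=\sigma_i^{(r_i)}$ for $i\le m$ and $\nu_t\in\mathcal L_{\operatorname{sgn}\sigma(t)}$ a.e. Then there are $\sigma^k$ with the same end jets as $\sigma$, and controls with $\omega_i^k=(\sigma_i^k)^{(r_i)}$ and $a^k\in\operatorname{Sign}\sigma^k$, such that*
$$dt\otimes\delta_{(\omega^k(t),a^k(t))}\to dt\otimes\nu_t\quad\text{in }\mathcal P_2([0,1]\times Z).$$

PROOF. Fix $\epsilon>0$. By Vitali's theorem, choose finitely many disjoint regular intervals with the following properties. Each has length less than $\epsilon$, both errors in (3.1) on it are less than $\epsilon$, and $\nu_t\in\mathcal L_s$ at its left end $t$. The integral of the variance of $\nu_\tau$ over the uncovered set is less than $\epsilon^2$.

On the uncovered set keep $\sigma$ and use the control $(\bar\omega,\bar a)$. This satisfies the sign constraint by Lemma 3.1.

On a chosen interval $D$, take an $s$-loop whose law is within $\epsilon$ of $\nu_t$, and let $(\hat\omega,\hat a)$ be its $N$-fold repetition, rescaled to $D$. Put
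$$a=\hat a,\qquad\omega_i=\hat\omega_i\ \ (i\in I),\qquad\omega_j=\bar\omega_j+\hat\omega_j-\Pi_j\hat\omega_j\ \ (j\notin I).$$
Here $\Pi_j$ is the $L^2(D)$ projection onto the polynomials of degree less than $r_j$, with $r_j=1$ for $j>m$.

For $i\in I$, replace $\sigma_i$ on $D$ by the repeated $\xi_i$. Both have zero jets at the ends of $D$. For the other $j\le m$, the function $\sigma_j$ changes by an element of $H_0^{r_j}(D)$. As $N\to\infty$, $\Pi_j\hat\omega_j$ tends uniformly to the mean of $\hat\omega_j$, and $\hat\omega_j-\Pi_j\hat\omega_j$ tends weakly to zero. So the change in $\sigma_j$ tends uniformly to zero, and its sign is preserved for large $N$.

The mean of $\hat\omega$ is within $\epsilon$ of $\bar\omega(t)$. For large $N$, the root mean square of $\omega-\hat\omega$ on $D$ is therefore at most $3\epsilon$. The law of $(\omega,a)$ on $D$ is then within $5\epsilon$ of the average of $\nu_\tau$ over $D$. Coupling these measures moves time by at most $\epsilon$. Including the uncovered set, the total squared $W_2$ distance is at most $27\epsilon^2$. □

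**REMARK.** Fix $s$, and suppose that only the $\sigma_i$, $i\in I$, are given, the remaining signs being frozen at $s_j$. Lemma 3.3 still applies: take for $\sigma_j$ an $r_j$-fold primitive of $\bar\omega_j$ plus a large multiple of $s_j$. Since $\sigma^k\to\sigma$ uniformly, $a_j^k\equiv s_j$ for large $k$. If $\sigma_i\in H_0^{r_i}$ for all $i\in I$, the approximations are loops, and so
$$\int_0^1\nu_t\,dt\in\mathcal L_s.\tag{3.2}$$

We next describe $\mathcal L_s$ explicitly in the basic cases.

**LEMMA 3.4.** *Let $I=\{i\}$ and $r_i\in\{1,2\}$. A measure $\mu\in\mathcal P_2$ carried by $R^n\times\operatorname{Sign}s$ belongs to $\mathcal L_s$ if and only if $\omega_i=0$ $\mu$-a.e. on $\{|a_i|<1\}$, $\langle\omega_i,\mu\rangle=0$, and*
$$\langle\omega_ia_i,\mu\rangle=0\ \ \text{if }r_i=1,\qquad\langle\omega_ia_i,\mu\rangle\le0\ \ \text{if }r_i=2.$$

PROOF. The conditions are closed in $\mathcal P_2$, so for necessity we need only consider loops. We have $\omega_i=0$ a.e. on $\{\xi_i=0\}$. On a component $(t',t'')$ of $\{\xi_i\ne0\}$, the integral of $\omega_ia_i$ is $0$ if $r_i=1$, and $-|\dot\xi_i(t')|-|\dot\xi_i(t'')|$ if $r_i=2$. Necessity follows.

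Conversely, write $\mu=\pi_+\mu_++\pi_-\mu_-+\pi_0\mu_0$ by conditioning on $a_i=1$, $a_i=-1$ and $|a_i|<1$. Omit terms of weight zero. Lemma 3.1 gives $\mu_0\in\mathcal L_s$, and shows that $\mu_\pm$ are loop measures for the corresponding patterns without zeros. Put $\alpha_\pm=\langle\omega_i,\mu_\pm\rangle$, so that $\pi_+\alpha_++\pi_-\alpha_-=0$.

If these means vanish, take $\sigma_i=\pm\epsilon t^{r_i}(1-t)^{r_i}$, and let $\nu_t$ be $\mu_\pm$ translated by $\sigma_i^{(r_i)}(t)$ in $\omega_i$. Letting $\epsilon\to0$ in (3.2) gives $\mu_\pm\in\mathcal L_s$.

Otherwise $r_i=2$ and $\alpha_+<0<\alpha_-$. Positive and negative parabolic arcs with durations $\pi_\pm$ and second derivatives $\alpha_\pm$ then join to form a periodic $C^1$ function. Use $\mu_\pm$ on these arcs for $N$ periods. At both ends attach fixed polynomial arcs leading to zero jets, with Dirac masses on them. Rescaling, applying (3.2) and letting $N\to\infty$ gives
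$$(\pi_+\mu_++\pi_-\mu_-)/(\pi_++\pi_-)\in\mathcal L_s.$$
In both cases convexity gives $\mu\in\mathcal L_s$. □

For two switching functions, these conditions imposed separately are not sufficient (Example 5.1). There is nevertheless a finite dual description. Below, $e,e'$ range over the four vectors $\pm(1,0),\pm(0,1)$, and $a_j=s_j$ is understood for $j\notin I$.

**LEMMA 3.5.** *Let $I=\{1,2\}$ and $r_1=r_2=1$, and let $\Psi$ be continuous on $Z$ with quadratic growth. Then $\langle\Psi,\mu\rangle\ge0$ for all $\mu\in\mathcal L_s$ if and only if there are four numbers $\beta_e$ and eight vectors $k_{ee'}\in R^2$, $e\perp e'$, such that*
$$\Psi\ge0\ \text{ if }\omega_I=0,\qquad\Psi\ge\beta_e\,\omega_I\cdot e\ \text{ if }\omega_I\in Re,\ a_I\in\operatorname{Sign}e,\tag{3.3}$$
$$\Psi\ge k_{ee'}\cdot\omega_I\ \text{ if }a_I=e+e',\tag{3.4}$$
$$k_{ee'}\cdot e\le\beta_e,\qquad k_{ee'}\cdot e'\ge\beta_{e'}.\tag{3.5}$$

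PROOF. Suppose that (3.3)–(3.5) hold. Along the segment from $k_{ee'}$ to $k_{e'e}$, the $e$-component is nondecreasing and takes the value $\beta_e$ at some point $k$. The $e'$-component is nonincreasing and takes the value $\beta_{e'}$ at some point $k'$. On the quadrant spanned by $e,e'$, put $W(\xi)=\max(k\cdot\xi,k'\cdot\xi)$ if $k'$ precedes $k$, and use the minimum otherwise. Then $W(e)=\beta_e$ and $W(e')=\beta_{e'}$, so the four definitions give a Lipschitz function on $R^2$.

Along a loop, $\frac d{dt}W(\xi)\le\Psi(\omega,a)$ a.e. This follows from (3.4) in the open quadrants. It follows from (3.3) on the half-axes and at the origin, where $\dot\xi$ is a.e. tangential or zero. Integration gives $\int\Psi\,dt\ge0$, and this passes to $\mathcal L_s$.

Conversely, consider paths of arbitrary duration with $\dot\xi=\omega_I$ and $a_I\in\operatorname{Sign}\xi$, and assign them the cost $\int\Psi\,dt$. Let $W_0(\xi)$ be the infimum of the costs from $0$ to $\xi$. It is finite, because closed paths from $0$ have nonnegative cost and any point can be joined to $0$ in both directions. By rescaling it is positively homogeneous. A path from $\xi$ to $\xi'$ costs at least $W_0(\xi')-W_0(\xi)$. With $\beta_e=W_0(e)$, constant controls give (3.3).

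Fix $e\perp e'$. Let $\Psi_0(\zeta)$ be the infimum of $\langle\Psi,\mu\rangle$ over finitely supported probability measures on $\{a_I=e+e'\}$ with $\langle\omega_I,\mu\rangle=\zeta$. This function is convex. Apply Lemma 3.3 to the straight path from $\rho e$ to $\rho'e'$. It gives
$$\Psi_0(\rho'e'-\rho e)\ge\rho'\beta_{e'}-\rho\beta_e\qquad(\rho,\rho'>0).$$
Consequently the convex function
$$\Gamma(\zeta)=\inf_{\rho,\rho'>0}\{\Psi_0(\zeta+\rho'e'-\rho e)-\rho'\beta_{e'}+\rho\beta_e\}$$
satisfies $\Gamma(0)\ge0$. It is nowhere $+\infty$, and is therefore finite. For $k\in\partial\Gamma(0)$ we obtain
$$\Psi_0(\zeta)\ge k\cdot\zeta+\rho(k\cdot e-\beta_e)+\rho'(\beta_{e'}-k\cdot e')$$
for all $\zeta$ and $\rho,\rho'>0$. Put $k_{ee'}=k$. Letting $\rho,\rho'\to0$ gives (3.4), and letting either tend to infinity gives (3.5). □

## 4. Optimality Conditions for (TDOP)

For arbitrary controls $(u,v,w)$, define the followers' costates by
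$$\dot p_1=-A_1^\top p_1+Q_1y+\ell_1(u),\qquad\dot p_2=-A_2^\top p_2+Q_2z+\ell_2(u,v),\qquad p_i(1)=-\gamma_i.$$
Put $a=(v,w)$, $m=m_1+m_2$ and $\sigma=(B_1^\top p_1-c_1,\,B_2^\top p_2-c_2)$. If $v'$ is another control of B, with state $y'$, integration by parts gives
$$J_B(u,v')-J_B(u,v)=\int_0^1\{\tfrac12(y'-y)\cdot Q_1(y'-y)-(B_1^\top p_1-c_1)\cdot(v'-v)\}dt.\tag{4.1}$$
The same identity holds for C. The quadratic term is nonnegative and of second order in $v'-v$. Hence $(u,v,w)$ is admissible if and only if $a\in\operatorname{Sign}\sigma$ a.e.

The vector $Y=(y,z,p_1,p_2)$ satisfies an equation $\dot Y=\mathcal AY+\mathcal Bu+\mathcal Ca+b$, and $\sigma=SY-c$. Let $TY=(p_1,p_2)$. We impose the following hypotheses on the data.

(H1): There are $r_i\ge1$ with $S_i\mathcal A^j\mathcal B=0$ and $S_i\mathcal A^j\mathcal C=0$ for $j<r_i-1$, and the $m$ rows $S_i\mathcal A^{r_i-1}\mathcal B$ are linearly independent.

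(H2): Either (a) no component of $B_i^\top\gamma_i+c_i$, $i=1,2$, vanishes and $T[\mathcal B,\mathcal{AB},\dots]$ has full row rank, or (b) $B_1$ and $B_2$ are invertible.

(H3): Condition (A3) holds with $(x,u)$ in place of $(X,\omega)$, the function $f$ is bounded below, and $F\ge\delta|u|^2-K$ for some $\delta>0$.

For example, independent taxes on the directly controlled stocks give $r_i=1$. If $\ell_1,\ell_2$ are constant, as in the classical linear-quadratic game, then $r_i\ge2$.

Define
$$\omega_i=S_i\mathcal A^{r_i-1}(\mathcal AY+\mathcal Bu+\mathcal Ca+b)\qquad(i\le m),$$
and complete these by linear functions of $u$ so that $u\mapsto\omega$ is bijective. This affine feedback preserves the controllable subspace and the growth conditions. Thus $(TDOP)$ becomes a problem $(SP)$ satisfying (A1)–(A3), where $\mathcal X_0$ fixes $(x,y,z)$ and leaves the costates free. We keep the names $F,\phi$ for the transformed functions.

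**THEOREM 4.1.** *Assume (H1)–(H3).*

*(i) The limits of admissible processes of $(TDOP)$ with $u$ bounded in $L^2$ are exactly the relaxed processes.*

*(ii) The minimum over relaxed processes is attained and equals the infimum of $(TDOP)$.*

*(iii) Every relaxed local minimizer, and in particular every optimal solution of $(TDOP)$, satisfies (2.1)–(2.4).*

PROOF. A bound on $u$ in $L^2$ bounds $X$ uniformly, and hence bounds $\omega$ in $L^2$. Conversely, bounds on $X$ and $\omega$ bound $u$. So (i) follows from Theorem 2.1. The followers' problems are solvable by weak compactness, so admissible processes exist. By (H3), minimizing sequences are bounded in $L^2$. Now (ii) follows from Theorem 2.1, and (iii) from Theorem 2.2. □

**COROLLARY 4.2.** *Suppose in addition that $m_1=m_2=r_1=r_2=1$. Along a local minimizer, $\langle H,\nu_t\rangle$ equals a constant $h$ a.e. For a.e. $t$, the function $\Psi=h-H(t,\cdot)$ has the following properties on $R^n\times\operatorname{Sign}\sigma(t)$, and these are equivalent to (2.2).*

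- *If neither switching function vanishes, then $\Psi\ge0$.*
- *If only $\sigma_i$ vanishes, then $\Psi\ge0$ on $\{\omega_i=0\}$, and there are numbers $\beta_\pm$ with $\Psi\ge\beta_\pm\omega_i$ on $\{a_i=\pm1\}$.*
- *If both vanish, then (3.3)–(3.5) hold for some $\beta_e,k_{ee'}$.*

PROOF. Constancy is (2.4). The first and third cases follow from Lemmas 3.1 and 3.5. In the second case, the inequalities imply (2.2) by Lemma 3.4. Conversely, (2.2) gives $\Psi\ge0$ on $\{\omega_i=0\}$. Take the infimum of $\langle\Psi,\mu\rangle$ over measures on $\{a_i=\pm1\}$ with prescribed mean of $\omega_i$. This is a convex function of that mean, nonnegative at zero by Lemma 3.4. Let $\beta_\pm$ be a subgradient at zero. □

The next result identifies the notion of convexity that is relevant to existence.

**THEOREM 4.3.** *Assume (H1)–(H3), and let $\phi$ be affine in the controls. The cost, restricted to admissible controls, is sequentially weakly lower semicontinuous in $L^2$ at an admissible process $(X,\omega,a)$ if and only if, for a.e. $t$,*
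$$F(X(t),\omega(t),a(t))\le\langle F(X(t),\cdot),\mu\rangle\tag{4.2}$$
*for every $\mu\in\mathcal L_{\operatorname{sgn}\sigma(t)}$ with barycenter $(\omega(t),a(t))$. If this holds along every admissible process, then $(TDOP)$ has an optimal solution.*

PROOF. Let admissible controls converge weakly to the given one. By Theorem 2.1(i), every subsequence has a further subsequence converging to a relaxed process with barycenter $(\omega,a)$. Its state is $X$, because $\phi$ is affine in the controls. Thus (4.2) gives lower semicontinuity.

Conversely, choose Borel representatives of the controls. The pairs $(t,\mu)$ violating the condition form a Borel subset of $[0,1]\times\mathcal P_2(Z)$. By the Jankov–von Neumann theorem (Kechris (1995), Theorem 18.1), such a set has a Lebesgue measurable selection over its projection, which is Lebesgue measurable. Suppose that the projection has positive measure. Use the selection on a subset of positive measure where its second moment is bounded, and keep the original Dirac masses elsewhere. This is a relaxed process with the same state and barycenter and a smaller cost. By Theorem 2.1(ii), lower semicontinuity fails.

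Finally, the barycenter of a relaxed minimizer is admissible with the same state. Under (4.2) its cost is no larger. □

Condition (4.2) is weaker than convexity. If $r_1=1$, it holds for $|\omega|^2+\alpha\omega_1a_1$ for every real $\alpha$, because $\omega_1a_1$ has mean zero along every loop with $1\in I$.

We now return to the value function reformulation. In the next theorem the infima are over all $u\in L^2$ and all measurable $v,w$ with values in their boxes.

**THEOREM 4.4.** *Assume (H1)–(H3). Let $J_0$ be the infimum of the cost over generalized processes for which $\nu_t$ is carried by $R^n\times\operatorname{Sign}\sigma(t)$ a.e. Then*
$$\lim_{\rho\to\infty}\inf(J+\rho G)=\lim_{\epsilon\downarrow0}\inf\{J:G\le\epsilon\}=J_0.$$

PROOF. Under weak convergence of the controls, $Y$ converges uniformly. So $J_B$ and $J_C$ are sequentially weakly continuous. Since the followers minimize over fixed weakly compact sets, the same holds for $V_1$, $V_2$ and $G$.

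The component $Y$ of a generalized process depends only on its barycenter. As $\operatorname{Sign}\sigma(t)$ is a face of the box, the support condition is equivalent to $G=0$ at that barycenter.

Take a generalized process satisfying this condition, and express it in the variables $(u,v,w)$. By truncation and the classical chattering lemma (Warga (1972)), its measure is a $\mathcal P_2$ limit of ordinary controls. Along these controls $J$ converges to its cost and $G\to0$. Hence both infima are at most $J_0$, for all $\rho,\epsilon>0$.

Conversely, take almost minimizers as $\rho\to\infty$ or $\epsilon\to0$. By (H3) they are bounded in $L^2$, and $G\to0$. The compactness argument at the start of Section 5 gives a limiting generalized process. It satisfies the support condition, and its cost is at most the limit in question. □

**REMARK.** Identity (4.1) is applied to one follower at a time. Theorems 4.1, 4.3 and 4.4 therefore hold, with the same proofs, for any finite chain of such followers satisfying the corresponding hypotheses. As in Shao's model, no follower's problem involves the controls of later followers.

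## 5. Proofs of Theorems 2.1 and 2.2

PROOF OF THEOREM 2.1. (i) By (A3) and Gronwall's inequality, the $X^k$ are uniformly bounded and equicontinuous. The control measures are tight and have Lebesgue measure as their time marginal. Along a subsequence, the processes therefore converge to a pair $(X,\nu)$ with integrable second moment.

Replacing $X^k$ by $X$ in $\Phi$ or $F$ makes an error tending to zero in $L^1$, by (A3). Since $\Phi$ has linear growth and $\omega^k$ is bounded in $L^2$, we can pass to the limit in the state equation. So $(X,\nu)$ is a generalized process. If $F$ is bounded below, narrow convergence gives the inequality for the costs. This part of the argument does not use the sign constraint.

We may also assume that $|\omega^k|^2dt$ converges weakly to a finite measure $\pi$. Almost every $t$ is regular for $(\sigma,\nu)$ and satisfies $\pi([t,t+h])=O(h)$. Fix such a $t\in E_s$ and a regular interval $D=[t,t+h]$. As $k\to\infty$:

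- the law of $(\omega^k,a^k)$ on $D$ converges narrowly to the average of $\nu_\tau$ over $D$;
- the upper limit of the mean of $|\omega^k|^2$ on $D$ is at most $\pi(D)/h$;
- the jets of $\sigma_i^k$, $i\in I$, tend to zero at both ends of $D$;
- $a_j^k=s_j$ a.e. on $D$ for $j\notin I$ and large $k$.

Let $h\to0$ through regular intervals, choose $k$ sufficiently large for each $h$, and rescale $D$ to $[0,1]$. By (3.1), the resulting sequence satisfies the hypotheses of Lemma 3.2 with $\mu=\nu_t$. Hence $\nu_t\in\mathcal L_s$.

(ii) Take the controls given by Lemma 3.3, and solve the state equation from $X(0)$. By (A1), the resulting switching functions are the $\sigma^k$ of that lemma, so the sign constraint holds. Compactness as above, together with uniqueness for the limiting initial value problem, gives $X^k\to X$ uniformly.

In case (b), the terminal condition holds because $\sigma^k(1)=\sigma(1)$. In case (a), choose $t_1<1$ such that no $\sigma_i$ vanishes on $[t_1,1]$. The rank condition provides a linear map
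$$d\mapsto\zeta_d\in C_c^\infty((t_1,1),R^n)\tag{5.1}$$
such that adding $\zeta_d$ to $\omega$ changes $TY(1)$ by $d$. Subtract $\zeta_{d_k}$ from $\omega^k$, where $d_k=TY^k(1)-\bar p\to0$. This restores the terminal condition and, for large $k$, changes no sign. The convergence of states and control measures is preserved.

In both cases the costs converge, by (A3) and convergence in $\mathcal P_2$. □

PROOF OF THEOREM 2.2. Write $\bar\omega(t)=\langle\omega,\nu_t\rangle$, and in case (a) fix $t_1$ and (5.1). A variation consists of:

- functions $\theta_0,\theta_1,\dots,\theta_m$ and a vector $X'$ as in (2.3) and (2.4);
- a pattern $s$, a measurable set $E\subset\{\operatorname{sgn}\sigma=s\}$ and a measure $\mu\in\mathcal L_s$;
- a continuous $\zeta:[0,1]\to R^n$ whose first $m$ components have compact support in $(t_1,1)$ in case (a), and vanish in case (b).

For small $\epsilon\ge0$, put
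$$t_\epsilon=t+\epsilon\theta_0(t),\qquad\sigma_i^\epsilon(t_\epsilon)=(1+\epsilon\theta_i(t))\sigma_i(t).$$
This preserves the sign pattern up to the change of time. The chain rule gives
$$(\sigma_i^\epsilon)^{(r_i)}(t_\epsilon)=\bar\omega_i(t)+\epsilon g_i(t)+O(\epsilon^2)(1+|\bar\omega(t)|),$$
where
$$g_i=(\theta_i\sigma_i)^{(r_i)}-\sum_{l=1}^{r_i}\binom{r_i}{l}\theta_0^{(l)}\sigma_i^{(r_i+1-l)}.$$
Set $g_j=0$ for $j>m$.

To define $\nu^\epsilon$ at time $t_\epsilon$, start from $\nu_t+\epsilon1_E(t)(\mu-\nu_t)$. Translate it in $\omega$ so that its means are $(\sigma_i^\epsilon)^{(r_i)}(t_\epsilon)$ for $i\le m$ and $\bar\omega_j(t)$ for $j>m$. Then translate it by $\epsilon\zeta(t)$. The total translation is $\epsilon\eta+O(\epsilon^2)(1+|\bar\omega|)$, where
$$\eta=g+\zeta-1_E(\langle\omega,\mu\rangle-\bar\omega).$$
The $i$-th component of the translation is zero a.e. on $\{\sigma_i=0\}$. By Lemma 3.1, the new measure belongs to $\mathcal L_{\operatorname{sgn}\sigma(t)}$.

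Solve the state equation from $X(0)+\epsilon X'$. By (A1), its switching functions are the $\sigma_i^\epsilon$, apart from an $O(\epsilon)$ change on $[t_1,1]$ in case (a), which alters no sign. Thus all requirements for a relaxed process hold, except possibly the terminal condition.

We differentiate $X^\epsilon(t_\epsilon)$ and the cost at $\epsilon=0+$. This is justified by Gronwall's inequality and dominated convergence, since (A3) bounds the difference quotients of the integrands by $K(1+\langle|\omega|^2,\nu_t\rangle)$. The derivative $\Xi$ of the state satisfies $\Xi(0)=X'$ and
$$\dot\Xi=\langle\Phi_X,\nu_t\rangle\Xi+\dot\theta_0\langle\Phi,\nu_t\rangle+1_E\langle\Phi,\mu-\nu_t\rangle+\langle\Phi_\omega,\nu_t\rangle\eta.$$
The derivative of the running cost is the integral of the same expression with $F$ in place of $\Phi$.

For any $\kappa$, let $\lambda$ solve the adjoint equation and terminal condition in (2.1). For the moment let $q=-\langle\nabla_\omega H_0,\nu_t\rangle\in L^2$ have $n$ components, and put $H=H_0+q\cdot\omega$. Integrating $\frac d{dt}(\lambda\cdot\Xi)$, we find that the derivative of $J+\kappa\cdot TY(1)$ is
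$$\mathcal D=-\lambda(0)\cdot X'+\int_0^1\{q\cdot(g+\zeta)-\dot\theta_0\langle H_0,\nu_t\rangle-1_E\langle H,\mu-\nu_t\rangle\}dt.\tag{5.2}$$

In case (b), the variations preserve $\sigma(1)$ and hence the terminal condition. With $\kappa=0$, minimality gives $\mathcal D\ge0$.

In case (a), define $\kappa$ by requiring $-\kappa\cdot d$ to be the derivative of $J$ under the variation consisting of $\zeta_d$ alone. Then (5.2) gives $\int q\cdot\zeta_d\,dt=0$ for every $d$. A general variation has terminal error $d_\epsilon=\epsilon d+o(\epsilon)$. A further translation by $-\zeta_{d_\epsilon}$ removes this error exactly and alters no sign. To first order it replaces $\zeta$ by $\zeta-\zeta_d$, which leaves (5.2) unchanged. So again $\mathcal D\ge0$.

We now use the variations separately. Both signs of $\zeta$ are allowed, so $q_j=0$ for $j>m$, and $q=0$ on $(t_1,1)$ in case (a). Thus $H$ has the stated form and (2.1) holds. Both signs of $(\theta_1,\dots,\theta_m,X')$ give (2.3), and both signs of $\theta_0$ give (2.4).

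Finally, since $E$ is arbitrary, $\langle H,\mu\rangle\le\langle H,\nu_t\rangle$ for a.e. $t$ with $\operatorname{sgn}\sigma(t)=s$. Apply this to a countable dense subset of each $\mathcal L_s$. Since $H$ has quadratic growth, (2.2) follows. □

We end with an example of the penalty gap and of the interaction between the followers.

**EXAMPLE 5.1.** Let $u=(u_1,u_2)$ and $|v|,|w|\le1$, and let all initial states be zero. The followers solve
$$P_B[u]:\ \min\int_0^1u_1y\,dt,\quad\dot y=v;\qquad P_C[u,v]:\ \min\int_0^1(u_2+v)z\,dt,\quad\dot z=w.$$
Then $\dot\sigma=\omega=(u_1,u_2+v)$ and $\sigma(1)=0$. The leader has $\dot x=\omega$ and, for $\alpha=\pm1$, the cost
$$J=\int_0^1\{|x|^2+\tfrac12|\omega|^2+\omega_1(w-v)+\omega_2(\alpha v-w)\}dt.$$
Hypotheses (H1)–(H3) hold with $r_1=r_2=1$. For admissible processes, $\omega_1v+\omega_2w=\frac d{dt}(|\sigma_1|+|\sigma_2|)$, and hence
$$J=|\sigma_1(0)|+|\sigma_2(0)|+\int_0^1\{|x|^2+\tfrac12|\omega|^2+\omega_1w+\alpha\omega_2v\}dt.\tag{5.3}$$

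*The penalty limit.* The original integrand is at least $-\frac12\{(w-v)^2+(\alpha v-w)^2\}\ge-3-\alpha$. Equality holds when $x=0$, $(v,w)=\pm(1,-1)$ and $\omega=(v-w,\,w-\alpha v)$. The equal mixture of these two controls keeps $x=\sigma=0$. Thus $J_0=-3-\alpha$.

*The case $\alpha=-1$.* By (5.3), $J\ge-1$. The feedback $\omega=(-w,v)$ moves $\sigma$ around the square $|\sigma_1|+|\sigma_2|=\rho$. Follow this square, and return to the origin through an open quadrant during a final time $O(\rho)$. As $\rho\to0$, the cost tends to $-1$. So the optimal value is $-1$, whereas penalization converges to $-2$.

Both switching functions are nonzero a.e. along this sequence. By (4.1), the followers' responses are unique, so the sequence does not rely on favorable tie-breaking. There is no ordinary minimizer, since $J=-1$ would force $x\equiv0$, and then $\omega=0$ and $J=0$. A relaxed minimizer is given by the uniform measure on the four points $\omega=(-w,v)$, $(v,w)\in\{-1,1\}^2$.

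*The case $\alpha=1$.* Put $W(\sigma)=\operatorname{sgn}(\sigma_1\sigma_2)\min(|\sigma_1|,|\sigma_2|)$. Off the axes, $\frac d{dt}W(\sigma)$ equals $w\omega_1$ or $v\omega_2$ a.e. On the axes it vanishes a.e., as does one of the $\omega_i$. Completing squares gives
$$\tfrac12|\omega|^2+\omega_1w+\omega_2v+\tfrac12\ge\frac d{dt}W(\sigma).$$
Since $|W(\sigma)|\le|\sigma_1|+|\sigma_2|$, formula (5.3) yields $J\ge-\frac12$.

Take the loop with $\xi_1=\min(t,1-t)$, $\xi_2=0$, $v=1$ and $w=-\omega_1$. Using its law at every time gives a relaxed process of cost $-\frac12$. So the optimal value is $-\frac12$, whereas penalization converges to $-4$.

The uniform measure on $\omega=(-w,-v)$, $(v,w)\in\{-1,1\}^2$, satisfies the conditions of Lemma 3.4 for each follower separately. Its cost is $-1$, so it is not a loop measure. The two followers together therefore impose a restriction that neither imposes alone.

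In both cases, coercivity shows that changing $F$ by at most $\epsilon(1+|u|^2)$ changes the optimal value and the penalty limit by $O(\epsilon)$. The gaps persist under all sufficiently small perturbations of this kind.
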